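# A Short Proof of Orlin's Pivot Bound for the Parametric Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin (1983) gave a parametric dual simplex algorithm for the uncapacitated minimum cost flow problem with $m+1$ vertices and an integral supply vector $b$. Started from an optimal strongly feasible basis of its initial problem, the algorithm makes at most $mb^*$ pivots, where $b^*$ counts the ones in a signed binary representation of $b$. We prove this bound for the same algorithm, with arbitrary tie-breaking, from one observation: if the root and a set $S$ together reach every vertex in the residual graph of the basis, they still do so after a pivot. A separate short argument bounds the same number of pivots by $O(m^3\log m)$.

---

This note concerns the number of simplex pivots needed to solve

$$\text{Minimize } cx \quad \text{subject to } Ax=b,\ x\ge 0. \tag{1}$$

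Here $A$ is the vertex-edge incidence matrix of a connected directed graph $G$ on $V=\{0,\dots,m\}$, with the row of vertex $0$ removed. The vector $b$ is integral and $c$ is real.

Orlin (1983, Theorem 3) obtained the bound $mb^*$ by combining the scaling of Edmonds and Karp (1972) with the strongly feasible bases of Cunningham (1976). Most of his proof concerns a partial order on the degenerate edges of the basis. A pivot turns a path of the tree upside down and so alters this order. He controls the change through chain covers and an injection between the minimal elements of successive orders.

The closest later work known to us is that of Orlin (1984) and of Orlin, Plotkin and Tardos (1993), who give strongly polynomial dual simplex algorithms based on scaling. As we recall it, the linear bound on pivots per augmentation in that work treats one augmenting path at a time and follows the positions of the offending edges. A step of the 1983 algorithm may send flow along many paths at once.

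Our proof treats any number of paths together. It needs no order on the edges, and it never examines the pivot circuit or the inverted path. The new ingredient is the invariant (4) below, which replaces relations (7)–(10) and Lemma 1 of Orlin (1983). The algorithm, and the idea of counting pivots while the set of green vertices stands still, are Orlin's. The description of strong feasibility by reachability is standard. The main result, Theorem 3, depends only on Theorem 1 and Lemma 1.

## 2. Preliminaries: Routes in a Basis

We write $[j..k]$ for $\{j,\dots,k\}$, and $d(D)$ for $\sum_{i\in D}d_i$. Row $i$ of $Ax=d$ says that the outflow minus the inflow at vertex $i$ is $d_i$.

The bases of $A$ are the spanning trees of $G$, which we root at $0$. In a tree $T$, let $P(i)$ be the path from $0$ to $i$, and let $D(e)$ be the set of vertices that the edge $e$ separates from $0$. The edge $e$ is *upward* if it leaves $D(e)$ and *downward* if it enters $D(e)$. For a right-hand side $d$, the basic flow on $T$ is

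$$x_e=d(D(e))\ \text{ if $e$ is upward},\qquad x_e=-d(D(e))\ \text{ if $e$ is downward}. \tag{2}$$

The tree is *feasible* for $d$ if $x\ge0$. It is *optimal* if, in addition, all reduced costs are nonnegative.

Let $T$ be feasible. A *route* is a walk in $T$, possibly of length zero, that never traverses an edge of zero flow against its direction. A vertex $i$ *reaches* $j$ if there is a route from $i$ to $j$. The vertices reached by $0$ are *green* and the others are *red*. The tree is *strongly feasible* if all vertices are green or, equivalently, if every upward edge has positive flow.

A tree edge is *blocking* if exactly one of its ends is green. These are Orlin's "maximum red edges." A blocking edge cannot be traversed from its green end, so it has zero flow and points toward that end. The green vertices form a subtree containing $0$. Hence:

**(3)** The sets $D(e)$ of the blocking edges $e$ are pairwise disjoint, they consist of red vertices, and no route enters any of them from outside.

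Finally, call $S\subseteq[1..m]$ a *seed set* of $T$ if every vertex is reached by some member of $S\cup\{0\}$.

## 3. Restoring Strong Feasibility by Dual Pivots

An *exchange* removes a blocking edge $e$ from $T$ and inserts, with zero flow, an arbitrary edge directed from $V-D(e)$ into $D(e)$. The result is a spanning tree carrying the same flow.

Orlin's dual pivot is the exchange that inserts an edge of least reduced cost $\delta$ among the edges of $G$ entering $D(e)$. It preserves optimality, since reduced costs fall by $\delta$ on edges entering $D(e)$, rise by $\delta$ on edges leaving $D(e)$, and are otherwise unchanged. Costs play no part in the count.

**THEOREM 1.** *If $S$ is a seed set of a feasible tree $T$, then every sequence of exchanges starting from $T$ has length at most $m|S|$.*

**PROOF.** We first show:

**(4)** After an exchange, every green vertex is still green, and $S$ is still a seed set.

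Let $e=(u,v)$ be the edge removed, so that $v$ is green. No route from $0$ uses $e$, which proves the first assertion. Any route that does use $e$ can be replaced by a route from $0$ to $v$ followed by the part of the old route after $e$. This proves the second.

Now group the exchanges into stages, according to the set $R$ of vertices that are green just before the exchange. These sets grow, contain $0$, and differ from $V$. So there are at most $m$ stages.

At the start of a stage, (3) and (4) show that $D(e)$ contains a member of $S$ for each blocking edge $e$. Since these sets are disjoint, at most $|S|$ tree edges are directed from $V-R$ into $R$. Each exchange of the stage removes one such edge and inserts an edge whose head is outside $R$. So the stage has at most $|S|$ exchanges. □

The rest of this section recovers Orlin's bounds in terms of minimal red edges and is not used later. An upward edge of zero flow is *red*. In our language, a red edge is *minimal* if its tail is not reached by the tail of any red edge below it.

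**THEOREM 2.** *Let $T$ be a feasible tree with $\tau$ minimal red edges. Every sequence of exchanges from $T$ has length at most $\tau m$. If it ends in a strongly feasible tree, it has length at least $\tau$.*

**PROOF.** A red vertex $w$ is reached by the tail of the last red edge on $P(w)$. The tail of a nonminimal red edge is reached by the tail of a lower one. So the tails of the minimal red edges form a seed set, and Theorem 1 gives the upper bound.

For a minimal red edge $e$, let $C_e\subseteq D(e)$ be the set of vertices that reach its tail in $T$. If $w\in C_e$, then by minimality $e$ is the last red edge on $P(w)$. Thus the sets $C_e$ are disjoint. No edge of $T$ enters $C_e$, and no edge of positive flow leaves it. Its vertices therefore stay red until an edge entering $C_e$ is inserted, and each exchange does this for at most one $e$. □

## 4. The Parametric Algorithm and Its Pivot Bound

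Lowering some of the supplies produces a seed set.

**LEMMA 1.** *Let $T$ be strongly feasible for $d$ and feasible for $d'\le d$. Then $S=\{i:d'_i<d_i\}$ is a seed set of $T$ with the flow for $d'$.*

**PROOF.** The new flow arises from the old one by sending $d_s-d'_s$ units from $0$ along $P(s)$ for each $s\in S$. The downward edges of $P(s)$ then have positive flow, so $s$ reaches every vertex of $P(s)$. Given a vertex $w$, let $w'$ be the last vertex of $P(w)$ that equals $0$ or lies on one of these paths. The edges between $w'$ and $w$ have kept their flows, so $w'$ still reaches $w$. □

We now describe Orlin's parametrization. Put $t=\max_i\lceil\log_2(|b_i|+1)\rceil$ and write

$$b_i=b_{ti}2^t-\sum_{k=0}^{t-1}b_{ki}2^k,\qquad b_{ki}\in\{0,1\}. \tag{5}$$

Let $b^*$ be the total number of digits equal to $1$. For $k<t$, give the digit $b_{ki}$ the *position* $km+i$. Each position in $[1..tm]$ belongs to exactly one digit. For $\theta\in[0..tm]$, obtain $b^\theta$ from (5) by cancelling the digits in positions up to $\theta$:

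$$b^\theta_i=b_i+\sum_{k\ge 0:\ km+i\le\theta}b_{ki}2^k .$$

This is the vector that Orlin writes as $b+g(\theta)$. It is nondecreasing in $\theta$, and $b^0=b$.

### The Algorithm

**(6.0)** Begin with $\theta=tm$ and a tree $T$ that is optimal and strongly feasible for $b^\theta$.

**(6.1)** Replace $\theta$ by the least $\theta'\in[0..\theta]$ such that $T$ is feasible for $b^{\theta'}$. If $\theta'=0$, output the basic flow and stop.

**(6.2)** If $T$ is strongly feasible for $b^\theta$, go to (6.1). Otherwise choose any blocking edge $e$, put $D=D(e)$, carry out (a) or (b), and repeat (6.2).

- **(a)** If some edge of $G$ enters $D$, exchange $e$ for any such edge of least reduced cost.
- **(b)** Suppose no edge enters $D$. If $b(D)<0$, report infeasibility and stop. Otherwise split the problem: delete from $G$ the edges leaving $D$, add an edge $(0,w)$ of cost zero for some $w\in D$, and put it in $T$ in place of $e$.

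**REMARK.** Step (b) spells out the partition into two problems for which Orlin refers to Cunningham (1976). The edge $(0,w)$ merely records that $w$ is the root of the problem on $D$. With this bookkeeping, a split is also an exchange.

**THEOREM 3.** *From any starting tree as in (6.0), and for all choices in (6.2), algorithm (6) solves (1) or correctly reports that it is infeasible. It makes at most $mb^*$ pivots, even if splits are counted as pivots.*

**PROOF.** *Correctness.* In case (b) we have $b(D)\le b^\theta(D)=x_e=0$, and every feasible solution of (1) sends exactly $b(D)$ units over the edges leaving $D$. If $b(D)<0$, there is no such solution. If $b(D)=0$, the deleted edges carry no flow in any feasible solution, and neither does the added edge after the split. The problem is thus replaced by an equivalent one. The remaining nontree edges keep their fundamental circuits, and hence their reduced costs. So reduced costs stay nonnegative throughout, and a flow output in (6.1) is optimal.

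*Progress.* Suppose (6.1) is entered with $\theta=km+i$, where $i\in[1..m]$. All entries of $b^\theta$ are multiples of $2^k$. By (2) and strong feasibility, every upward edge carries at least $2^k$. Passing to $b^{\theta-1}$ lowers one entry by at most $2^k$, so $T$ stays feasible. Hence $\theta'<\theta$.

*The count.* Suppose (6.1) moves from $\theta$ to $\theta'$. By Lemma 1, $S=\{i:b_i^{\theta'}<b_i^{\theta}\}$ is a seed set. By Theorem 1, at most $m|S|$ exchanges follow before the algorithm stops or returns to (6.1). Each member of $S$ has a digit $1$ with position in $[\theta'+1..\theta]$. These intervals are disjoint for different executions of (6.1), so the sizes $|S|$ sum to at most $b^*$. □

### The Starting Tree

As in Orlin's theorem, the count excludes the work of finding the tree in (6.0). Suppose that $G$ has no directed circuit of negative cost and that every vertex has a directed path to $0$. (The first condition is necessary for an optimum to exist. The usual artificial edges of high cost provide the second.) Since $b^{tm}\ge0$, a tree of shortest paths into $0$ is optimal for $b^{tm}$. The set $[1..m]$ is always a seed set. So (6.2) makes this tree strongly feasible, or detects infeasibility, within $m^2$ exchanges.

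### Other Representations of $b$

Reversing all edges and negating $b$ gives Theorem 3 for the mirrored algorithm, which uses the representation $b_i=-b_{ti}2^t+\sum_{k<t}b_{ki}2^k$. The proof is also unchanged if digits of equal significance are taken in any other order. This covers the two variants that Orlin proposes.

### A Bound Independent of $b$

Orlin (1983) closes by asking whether his algorithm makes a number of pivots polynomial in $|V|$. The later algorithms cited above achieve such bounds, and we claim no improvement on them. The next theorem shows that algorithm (6) needs no modification. Its pigeonhole step is a variant of a lemma of Goemans on subset sums, reported by Radzik (1992).

**THEOREM 4.** *From any starting tree as in (6.0), algorithm (6) makes at most $8m^3h$ pivots and splits, where $h=\lceil 2\log_2(2m)\rceil$.*

**PROOF.** Say that position $km+i$, with $i\in[1..m]$, has *level* $k$. Call a level *busy* if some execution of (6.1) ends at a position of that level. The first execution ending there has $|S|\le m$. The others involve only digits of that level, so their sets $S$ have total size at most $m$. Each busy level thus accounts for at most $2m^2$ exchanges. It remains to show that fewer than $4mh$ levels are busy.

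Put $K=2m$, and suppose (6.1) ends at a position $\theta'$ of level $k$. The tree is feasible at $\theta'$ but not at $\theta'-1$. By (2), some $D\subseteq[1..m]$ satisfies $b^{\theta'}(D)\ge0>b^{\theta'-1}(D)$. The last number is a multiple of $2^k$ and is at least $b(D)$. Also, every entry of $b^{\theta'}-b$ is less than $2^{k+1}$. Therefore

$$2^k\le -b(D)<K2^k. \tag{7}$$

Suppose that at least $4mh$ levels are busy. Taking every $h$-th one in increasing order, we obtain from (7) sets $D_1,\dots,D_{4m}$ whose values $a_j=-b(D_j)$ are positive and satisfy $a_{j+1}>Ka_j$. The $K^{4m}$ sums $\sum_j\lambda_ja_j$ with $\lambda_j\in[0..K-1]$ are then distinct. So the vectors $\sum_j\lambda_j\chi_j$ are distinct as well, where $\chi_j$ is the incidence vector of $D_j$. Their $m$ entries are nonnegative integers less than $4mK=2K^2$. Hence $K^{4m}\le(2K^2)^m$, which is false because $K\ge2$. □

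### Concluding Remarks

A pivot can change many edges from upward to downward and back, which makes the red edges awkward to follow. The directions in which a route may traverse an edge depend only on that edge and its flow, so they do not change on any edge that stays in the tree. One therefore only has to check that the departing edge can be spared, and it can, because the root already reaches its head.
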